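# The Smoothness Exponent of Gaussian Multi-Index Models with Many Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian $k$-index model in $\mathbb R^p$, the algorithm of Dudeja and Hsu (2018) finds a vector near the index space from $\tilde O(p^{k(2\rho+1)})$ samples. Here $\rho=R^2/\mu$ compares the second derivatives of the link with its first derivatives. We study how far this exponent can be lowered when $\rho$ is fixed and $k$ is a large constant. Let
$$\kappa(\rho)=\tfrac14\big(2\rho-1+\sqrt{1+4\rho}\big).$$
If the bound on second derivatives holds on average over pairs of coordinates, the largest generative exponent of a link is $(\kappa(\rho)+o(1))k$ as $k\to\infty$. If it holds for every pair of directions, the answer is $(\kappa(\rho/3)+o(1))k$. The original coordinatewise assumption lies between these two cases. In each of the two cases, half of the stated value is the exponent of $p$ in the sample size of a polynomial-time estimator that uses only the response and its square. We prove matching lower bounds for statistical query estimation and for low-degree detection. The results rest on an asymptotically sharp Poincaré inequality, whose near-extremal functions are built from random spherical harmonics.

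**Keywords:** Multi-index models, generative exponent, Poincaré inequalities, computational lower bounds.

## 1. Introduction

Consider $n$ independent observations from the model
$$x\sim\mathcal N(0,I_p),\qquad y=g(U^Tx)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2)\text{ independent of }x. \tag{1}$$
The link $g:\mathbb R^k\to\mathbb R$ is unknown, and so is the matrix $U\in\mathbb R^{p\times k}$, which has orthonormal columns. The task is to find a unit vector close to the index space $\mathcal U=\mathrm{Range}(U)$.

Dudeja and Hsu (2018, Theorem 17) solve this task when the second partial derivatives of $g$ have mean square at most $R^2$ and the first partial derivatives have mean square at least $\mu$. Their sample size has exponent $k(2R^2/\mu+1)$ in $p$. They ask whether this dependence can be improved efficiently, and suggest transforming the response.

For an individual link, the effect of transformations is now understood through the *generative exponent*, and this exponent can be arbitrarily large (Damian et al., 2024, 2025). That theory does not say how large it can be for a given value of $R^2/\mu$, which is the quantity that governs a guarantee stated in terms of smoothness. We fix $\rho=R^2/\mu$, take $k$ large but independent of $p$, and prove the following.

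1. Theorem 2 identifies the largest generative exponent as $(\kappa(\rho)+o(1))k$ when smoothness is averaged over coordinates, and as $(\kappa(\rho/3)+o(1))k$ when it is required in all directions. Under the coordinatewise assumption of Dudeja and Hsu it lies between these values, whose ratio is at most three.

2. Theorem 6 gives a polynomial-time estimator whose sample exponent is half of this number, up to $o(k)$. It uses the fixed transformations $y$ and $y^2$. Under the assumptions of Dudeja and Hsu, it lowers the exponent from $k(2\rho+1)$ to $(\kappa(\rho)/2+o(1))k$.

3. Theorem 7 gives matching lower bounds for statistical query estimation and low-degree detection. Under the assumptions of Dudeja and Hsu, the exponent in these models is at least $(\kappa(\rho/3)/2-o(1))k$. This exceeds $kR^2/(12\mu)$ for large $k$, so the product $kR^2/\mu$ is needed.

For example, when $R^2/\mu=6$ the original exponent is $13k$. Up to $o(k)$, our bounds give exactly $2k$ for averaged smoothness and exactly $3k/4$ for smoothness in all directions.

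### 1.1. Related Work

**Generative Exponents:** Mondelli and Montanari (2018) studied transformations of the response for spectral estimators. Chen and Meka (2020) used them to learn polynomial links from nearly linearly many samples. Damian et al. (2024) defined the generative exponent $\ell$ of a single-index model and showed that $p^{\max(1,\ell/2)}$ samples are sufficient, with matching statistical query and low-degree lower bounds. Damian et al. (2025) and Diakonikolas et al. (2025) treated multi-index models. Latourelle-Vigeant and Misiakiewicz (2026) developed a version based on spherical harmonics. These works describe the difficulty of a given link. Our passage from exponents to sample sizes follows their methods, and our contribution is to solve the extremal problem over a smoothness class.

**Hard Links:** The closest construction is Theorem 5.1 of Damian et al. (2024). It gives smooth univariate links of every generative exponent, without relating the exponent to $R^2/\mu$. Lemma 11 below is a quantitative variant of their idea of making every level set match Gaussian moments. Chen et al. (2022) control slopes in a related moment-matching problem. In $k$ variables, the parity $\prod_i\mathrm{sign}(z_i)$ has generative exponent $k$, but it is discontinuous. Its natural smoothing $\prod_i\tanh z_i$ has exponent at most two, because its absolute value is correlated with $z_1^2$.

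**Inequalities on Tail Spaces:** Poincaré inequalities for functions without low-degree components were studied by Mendel and Naor (2014). See Eskenazis and Ivanisvili (2020) for related inequalities in Gaussian space. In $L^2$ the sharp inequality is immediate from the Hermite expansion. Theorem 3 determines how much it improves when the square of the function also has no low-degree components, apart from its mean.

### 1.2. Assumptions

Let $z\sim\mathcal N(0,I_k)$. We use the four conditions of Dudeja and Hsu, with three versions of the third.

**Assumption 1 (Scale)** $\mathbb E g(z)^2=1$.

**Assumption 2 (Boundedness)** $\|g\|_\infty<\infty$.

**Assumption 3 (Smoothness)** The link is twice continuously differentiable and satisfies one of the following:

- (avg) $k^{-2}\sum_{i,j}\mathbb E(\partial_i\partial_jg)^2\le R^2$;
- (coord) $\mathbb E(\partial_i\partial_jg)^2\le R^2$ for all $i,j\in[k]$;
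- (rot) $\mathbb E(\partial_u\partial_vg)^2\le R^2$ for all unit vectors $u,v\in\mathbb R^k$.

**Assumption 4 (Signal)** $\mathbb E(\partial_ig)^2\ge\mu>0$ for all $i\in[k]$.

Version (coord) is the original one, and (rot) $\Rightarrow$ (coord) $\Rightarrow$ (avg). The data do not identify a basis of the index space, and (avg) and (rot) are the versions that do not depend on one. Our upper bounds need only weak second derivatives.

### 1.3. Notation

**Polynomials and Harmonics:** $\mathcal P_\ell$ denotes the polynomials of degree strictly less than $\ell$. We write $z=r\omega$ with $r=\|z\|$, and $d\omega$ is the uniform probability measure on $\mathbb S^{k-1}$. The density of $r$ is $\chi(r)\propto r^{k-1}e^{-r^2/2}$. The spherical harmonics of degree $j$ form a space of dimension $d_j$, with orthogonal projection $\Pi_j$. The standard normal density and distribution function are $\phi$ and $\Phi$.

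**The Function $\kappa$:** If $\rho=a+a^2$ with $a>0$, then
$$\kappa(\rho)=a+a^2/2=(\rho+a)/2. \tag{2}$$
The function $\kappa$ is increasing and concave, and $\kappa(\rho)/\rho$ decreases from $1$ to $1/2$. We put $\kappa_{\rm avg}=\kappa(\rho)$ and $\kappa_{\rm rot}=\kappa(\rho/3)$.

**Constants:** In Appendices A, D and E, limits are taken as $k\to\infty$. There the constants $c,C>0$ depend only on fixed parameters such as $\rho$ and $\delta$, and $\mathrm{poly}$ stands for a quantity bounded by $k^C$. In Appendices B and C, constants may also depend on $k$.

**Outline:** Section 2 solves the extremal problem. Sections 3 and 4 give the resulting upper and lower bounds on the sample size. Section 5 lists open questions. The proofs are in the appendices.

## 2. Generative Exponents of Smooth Links

**Definition 1** *The generative exponent $\mathrm{GE}(g)$ is the largest $\ell$ such that*
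$$\mathbb E[T(g(z))P(z)]=\mathbb E[T(g(z))]\,\mathbb E[P(z)]\quad\text{for all }P\in\mathcal P_\ell$$
*and all bounded measurable $T$. We write $\mathrm{GE}_2(g)$ for the largest $\ell$ such that this holds for $T(y)=y$ and $T(y)=y^2$.*

For bounded links, $\mathrm{GE}\le\mathrm{GE}_2$. For each version $\bullet$ of Assumption 3, let $\ell_\bullet(k,\rho)$ be the supremum of $\mathrm{GE}(g)$ over links that satisfy Assumptions 1–4 for some $R,\mu$ with $R^2/\mu\le\rho$.

**Theorem 2** *For every $\rho>0$,*
$$\lim_{k\to\infty}\frac{\ell_{\rm avg}(k,\rho)}k=\kappa(\rho),\qquad \lim_{k\to\infty}\frac{\ell_{\rm rot}(k,\rho)}k=\kappa(\rho/3),$$
*and $\ell_{\rm rot}\le\ell_{\rm coord}\le\ell_{\rm avg}$. The same statements hold with $\mathrm{GE}_2$ in place of $\mathrm{GE}$.*

The upper bounds come from the following inequality.

**Theorem 3 (Poincaré inequality)** *Let $\rho,\delta>0$ and $k\ge k_0(\rho,\delta)$. If $g:\mathbb R^k\to\mathbb R$ is bounded and nonconstant, and its weak gradient satisfies $\mathbb E\|\nabla g\|^2\le\rho k\operatorname{Var}g$, then*
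$$\mathrm{GE}_2(g)\le(\kappa(\rho)+\delta)k.$$

The threshold $k_0$ does not depend on $\|g\|_\infty$. The next result shows that the constant is sharp, even when all transformations are allowed.

**Theorem 4 (Extremal links)** *Let $\rho,\delta>0$ and $k\ge k_0(\rho,\delta)$. There is a $C^2$ link $g:\mathbb R^k\to\mathbb R$ with $\mathbb Eg^2=1$ and $\|g\|_\infty\le2\log k$ such that:*

1. *$\mathrm{GE}(g)\ge(\kappa(\rho)-\delta)k$.*
2. *$\mathbb E(\partial_ig)^2\ge\rho-\delta$ for all $i$, and $\mathbb E\|\nabla g\|^2\le(\rho+\delta)k\operatorname{Var}g$.*
3. *$k^{-2}\mathbb E\|\nabla^2g\|_F^2\le\rho^2+\delta$, and $\mathbb E(\partial_u\partial_vg)^2\le3\rho^2+\delta$ for all unit $u,v$.*

The following heuristic explains the formula for $\kappa$. Gaussian moments of degree below $\ell$ are inner products in $L^2(dr\,d\omega)$ with elements of $\chi\mathcal P_\ell$. In angular degree $j$, this space is spanned by the eigenfunctions of
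$$-\partial_r^2+r^2+\frac{(k+j-1)(k+j-2)}{r^2}$$
with eigenvalue below $2\ell+2k-1$. Consider a wave near $r=\sqrt k$ with angular degree $ak$ and squared radial frequency $bk$. Its energy for this operator is about $k(b+1+(1+a)^2)$, so it is almost invisible to moments of degree below $k(a+a^2/2+b/2)$. Its mean squared gradient is about $k(a+a^2+b)$. The best tradeoff has $b=0$, which gives (2).

The construction in Theorem 4 turns this into exact moment matching in three steps.

1. **A noisy response.** We start from a random spherical harmonic $Y$ of degree $ak$. Near $r=\sqrt k$ the response is $Y$ plus slight noise. Away from this shell it is pure noise.
2. **Exact correction.** The projection of the conditional distribution function onto $\chi\mathcal P_\ell$, after centering, is exponentially small in the supremum norm. We remove it by altering the response on a rare event.
3. **Removing the randomness.** Forty extra coordinates simulate the noise without creating any low-degree correlation.

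**Remark 5 (The role of the square)** If only $g$ is orthogonal to $\mathcal P_\ell$, the best possible inequality is $\mathbb E\|\nabla g\|^2\ge\ell\,\mathbb Eg^2$, with equality for Hermite polynomials. It gives $\ell\le\rho k$. The condition on $g^2$ improves $\rho$ to $\kappa(\rho)$. By Theorem 4, no further transformation improves the leading constant in the worst case.

## 3. Finding an Index Direction from Finite Samples

Let $h_l(x)$ be the Hermite tensor of order $l$, normalized so that $\mathbb E\langle h_l(x),S\rangle^2=\|S\|_F^2$ for symmetric $S$. Let $A_l(x)$ be its $p\times p^{l-1}$ flattening. Algorithm 1 is a split-sample form of tensor unfolding (Montanari and Richard, 2014; Damian et al., 2025).

> **Algorithm 1** Index-Direction-from-Two-Powers
>
> **Input:** $n$ samples and a degree bound $L$. **Output:** a unit vector $\hat u$.
>
> 1. Divide the samples into two halves.
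> 2. For $l\in[L]$ and $q\in\{1,2\}$, let $\hat B_{l,q}$ and $\hat B'_{l,q}$ be the averages of $y^qA_l(x)$ over the two halves.
> 3. Return a top left singular vector $\hat u$ of $\hat M=\sum_{l,q}\hat B_{l,q}(\hat B'_{l,q})^T$.

**Theorem 6** *Let $\bullet\in\{\rm avg,rot\}$, $\rho,\delta>0$ and $k\ge k_0(\rho,\delta)$. Suppose that $g$ satisfies Assumptions 1–4 in version $\bullet$, with $R^2/\mu\le\rho$ and $\|g\|_\infty\le B$. Run Algorithm 1 with $L=\lfloor(\kappa_\bullet+\delta/2)k\rfloor$. For $\epsilon\in(0,1)$, its output satisfies $\operatorname{dist}(\hat u,\mathcal U)\le\epsilon$ with probability at least $0.99$, provided*
$$n\ge C\left(\frac{p^{(\kappa_\bullet+\delta)k/2}}{\epsilon}+\frac p{\epsilon^2}\right).$$
*The constant $C$ depends only on $k,\rho,\delta,R,\mu,B$ and $\sigma$.*

For fixed $k$, the running time is polynomial in $n$ and $p$. The case (avg) covers every link that satisfies (coord).

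## 4. Lower Bounds for Efficient Procedures

In this section $U$ is uniformly random. The *null model* has the same marginals of $x$ and $y$ as (1), but makes them independent. A statistical query of tolerance $\tau$ returns the expectation of a chosen function $f(x,y)\in[-1,1]$, up to an adversarial error of at most $\tau$. Tolerance $n^{-1/2}$ is the usual proxy for $n$ samples.

**Theorem 7** *Let $\bullet\in\{\rm avg,rot\}$, $\rho,\sigma>0$, $0<\delta<\kappa_\bullet$ and $k\ge k_0(\rho,\delta)$. There is a link satisfying Assumptions 1–4 in version $\bullet$, with $R^2/\mu\le\rho$, for which the following hold as $p\to\infty$ with $n\le p^{(\kappa_\bullet-\delta)k/2}$.*

1. *For every algorithm that makes $p^{O(1)}$ statistical queries of tolerance $n^{-1/2}$, there are valid answers under which its output, a unit vector, has projection $o(1)$ on $\mathcal U$ with probability $1-o(1)$.*
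2. *Let $F$ be a sum of functions, each square integrable under the null model and depending on at most $D=p^{o(1)}$ of the $n$ samples. Then $|\mathbb EF-\mathbb E_{\rm null}F|\le o(1)\sqrt{\operatorname{Var}_{\rm null}F}$.*

Both statements hold even when the link is known. The second includes all polynomials of degree at most $D$. The link for (rot) also satisfies (coord), so it is admissible in Theorem 17 of Dudeja and Hsu.

## 5. Conclusion and Future Work

For fixed $R^2/\mu$ and large $k$, we found the leading constant in the sample exponent under the two basis-independent versions of smoothness. The lower bounds hold in the statistical query and low-degree models.

Under the coordinatewise version, our bounds on the constant differ by a factor of at most three. The gap arises because the pure second derivatives of our isotropic examples have three times the mean square of the mixed ones. A construction adapted to the coordinate axes might narrow it. We have also not determined the $o(k)$ terms, so the results give no sharp information about small $k$.

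## References

R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*, 162, 2015.

S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters*, 1, 1994.

M. Brennan, G. Bresler, S. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

S. Chen, J. Li, and Y. Li. Learning (very) simple generative models is hard. arXiv:2205.16003, 2022.

S. Chen and R. Meka. Learning polynomials of few relevant dimensions. *COLT*, 2020.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

A. Damian, J. D. Lee, and J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

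I. Diakonikolas, G. Iakovidis, D. M. Kane, and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475, 2025.

R. Dudeja and D. Hsu. Learning single-index models in Gaussian space. *COLT*, 2018.

A. Eskenazis and P. Ivanisvili. Dimension independent Bernstein–Markov inequalities in Gauss space. *Journal of Approximation Theory*, 253, 2020.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64, 2017.

H. Latourelle-Vigeant and T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959, 2026.

M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publications Mathématiques de l'IHÉS*, 119, 2014.

M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *COLT*, 2018.

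A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

## Appendix A. Proofs for Section 2

We use the Laguerre functions $\psi_{m,j}$ of Appendix D. For each $j$ they form an orthonormal basis of $L^2(0,\infty)$. Decomposing polynomials into spherical harmonics gives
$$\chi\mathcal P_\ell=\operatorname{span}\{\psi_{m,j}(r)S(\omega):\ S\in\mathrm{Range}(\Pi_j),\ 2m+j<\ell\}. \tag{3}$$

### A.1. Proof of Theorem 3

Affine changes of $g$ preserve $\mathrm{GE}_2$, so assume $\mathbb Eg=0$ and $\mathbb Eg^2=1$. Put $\ell=\mathrm{GE}_2(g)$. The Hermite expansion gives $\ell\le\rho k$, and we may assume $\ell\ge\kappa(\rho)k$.

Let $g_j(r)=\Pi_jg(r\,\cdot)$ and $G(r)=\int g(r\omega)^2d\omega$, so that $\|g_j(r)\|^2\le G(r)$. The definition of $\ell$ gives
$$\int\psi_{m,j}\,g_j\,dr=0\quad(2m+j<\ell),\qquad \int S(r^2)\,G\chi\,dr=\int S(r^2)\,\chi\,dr\quad(2\deg S<\ell). \tag{4}$$

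**Step 1: If $2m+j+4<\ell$, then $\int|\psi_{m,j}|\,G\,dr\le\mathrm{poly}$.**

Write $s=r^2$ and $\psi=\psi_{m,j}=r^\alpha e^{-r^2/2}L(s)$, where $\alpha=k-1+j$. Factor $L(s)=b\prod_{q=1}^m(s-s_q)$ with $0<s_1<\dots<s_m\le Ck$.

For any element of the space $\mathcal V(\alpha,m)$ of Appendix D, differentiating its polynomial factor acts as
$$\psi\mapsto\frac1{2r}\Big(\psi'+r\psi-\frac\alpha r\psi\Big).$$
This map preserves $\mathcal V(\alpha,m)$ and has norm at most $k^{C_0}$ on it, by Lemma 8. Take $\theta=k^{-C_0}$ and $\zeta=s+\mathrm i\theta$. By Taylor expansion, $\tilde\psi=r^\alpha e^{-r^2/2}L(\zeta)$ belongs to $\mathcal V(\alpha,m)$ and has $L^2$ norm at most $e$.

Define
$$S(s)=|b|\prod_{q\text{ odd}}|\zeta-s_q|^2,$$
a nonnegative polynomial of degree at most $m+1$. On $[0,Ck]$, the function $t\mapsto\log|\zeta-t|$ has at most two monotone pieces. Its total variation is therefore at most $2\log(1+Ck/\theta)$. Pairing consecutive roots shows that $\prod_q|\zeta-s_{2q-1}|/|\zeta-s_{2q}|$ and its reciprocal are at most $\mathrm{poly}$. An unpaired last root contributes a factor between $\theta$ and $Ck(1+s)$. Hence
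$$|L(s)|\le|L(\zeta)|\le\mathrm{poly}\cdot S(s),\qquad S(s)\le\mathrm{poly}\cdot(1+s)|L(\zeta)|.$$
We also have $r^j\le s^{\lfloor j/2\rfloor}(1+s)\le r^j(1+1/r)(1+s)$. Apply (4) to the polynomial $s^{\lfloor j/2\rfloor}(1+s)S(s)$, and then use Lemma 8:
$$\int|\psi|G\,dr\le\mathrm{poly}\int(1+1/r)(1+r^2)^2|\tilde\psi|\,dr\le\mathrm{poly}.$$

**Step 2: The function $\sqrt\chi\,g$ has negligible low modes.**

Let $\eta=\sqrt\chi$. As a function of $s$, extended by zero to $s<0$, it is a multiple of a gamma density with shape $(k+3)/4$ and scale $4$. Its integral is at most $\mathrm{poly}$. Thus
$$\eta=\int\hat\eta(t)e^{\mathrm its}dt,\qquad|\hat\eta(t)|\le\mathrm{poly}\cdot(1+16t^2)^{-(k+3)/8}.$$
Discard the frequencies $|t|>k^{-1/3}$. For the others, replace the exponential by its Taylor polynomial of degree $M-1$, where $M=\lceil k^{3/4}\rceil$. This gives a polynomial $P(s)$ of degree less than $M$ with
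$$|\eta-P(s)|\le e^{-k^{1/3}}+\mathrm{poly}\cdot\frac{(k^{-1/3}s)^M}{M!}\qquad(s\ge0).$$

Suppose that $2m+j\le\ell-2M$, and let $\psi=\psi_{m,j}$. Lemma 8 gives $\int s^{2M}|\psi|\,dr\le(Ck)^{2M+1}$. Since $k^{2/3}/M\to0$, it follows that $\int|\eta-P|^2|\psi|\,dr\le e^{-k^{1/3}}$ for large $k$. By (4), $\int P\psi g_j\,dr=0$. Cauchy–Schwarz and Step 1 now give
$$\Big\|\int\eta\psi g_j\,dr\Big\|^2\le\Big(\int|\eta-P|^2|\psi|\,dr\Big)\Big(\int|\psi|G\,dr\Big)\le\mathrm{poly}\cdot e^{-k^{1/3}}.$$
There are $O(k^2)$ such pairs $(m,j)$. So the projection of $\eta g$ onto the modes with $2m+j\le\ell-2M$ has norm $o(1)$ in $L^2(dr\,d\omega)$.

**Step 3: Comparing energies.**

Let $\vartheta(r)\in[0,1]$ be $1$-Lipschitz, equal to one for $|r-\sqrt k|\le k^{1/4}$, and zero for $|r-\sqrt k|\ge k^{1/4}+1$. Put $u=\vartheta\eta g$. By (4),
$$\mathbb E[g^2(r-\sqrt k)^2]\le\frac1k\mathbb E[g^2(r^2-k)^2]=2.$$
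Hence $\|u-\eta g\|=o(1)$. So $1-o(1)\le\|u\|\le1$, and the conclusion of Step 2 holds for $u$ too.

Set
$$b_0=\frac1k\mathbb E(\partial_rg)^2,\qquad a_q=\sum_j(j/k)^q\|\Pi_ju\|^2\quad(q=1,2).$$
Then $a_2\ge a_1^2$. On the support of $u$ we have $r^2=(1+o(1))k$. The spherical Laplacian has eigenvalues $-j(j+k-2)$, so the gradient bound gives
$$b_0+a_1+a_2\le\rho+o(1). \tag{5}$$

On the same support, $|\eta'/\eta|\le Ck^{1/4}$. Therefore $\|\partial_ru\|^2\le(b_0+o(1))k$. Let $\mathcal E$ be the sum over $j$ of the forms (10) with $\alpha=k-1+j$, evaluated at $\Pi_ju$. Then
$$\mathcal E/k\le b_0+1+(1+2a_1+a_2)+o(1).$$
The eigenvalue of $\psi_{m,j}$ is $2(2m+j)+2k-1$. Since $u$ has negligible low modes, $\mathcal E/k\ge2\ell/k+2-o(1)$. Combining these bounds with (5),
$$2\ell/k\le b_0+2a_1+a_2+o(1)\le\rho+a_1+o(1).$$
Write $\rho=a+a^2$. Inequality (5) gives $a_1+a_1^2\le\rho+o(1)$, so $a_1\le a+o(1)$. The theorem follows from (2), because all error terms are uniform in $g$. ∎

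### A.2. Proof of Theorem 4

Write $\rho=a+a^2$ and fix $0<\lambda<\kappa(\rho)$. Choose $a_1\in(0,a)$ with $\lambda<a_1+a_1^2/2$. Put $\ell=\lceil\lambda k\rceil$ and $J=\lfloor ak\rfloor$. We construct a link on $\mathbb R^{k+40}$ with generative exponent at least $\ell$. This suffices, because $\lambda$ can be arbitrarily close to $\kappa(\rho)$ and $(k+40)/k\to1$.

Let $Y$ be the random spherical harmonic of degree $J$ from Appendix E, with Gaussian coefficient vector $\zeta$. Extend it by $Y(z)=Y(z/\|z\|)$. Each property required of $Y$ below holds with probability $1-o(1)$ over $\zeta$, and we fix a realization that has all of them.

**Step 1: Derivatives of $Y$.**

Let $\Lambda=J(J+k-2)=(\rho+o(1))k^2$. Then $z\cdot\nabla Y=0$ and $\Delta Y=-\Lambda Y/r^2$. The Hermite expansion gives the identity
$$\mathbb E\|\nabla^2f\|_F^2=\mathbb E(\Delta f-z\cdot\nabla f)^2-\mathbb E\|\nabla f\|^2,$$
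which applies to $Y$ for $k\ge5$. Averaging over both $z$ and $\zeta$, we obtain
$$\mathbb E\|\nabla Y\|^2=\frac\Lambda{k-2},\qquad\mathbb E(\Delta Y)^2=\frac{\Lambda^2}{(k-2)(k-4)},\qquad\mathbb E\|\nabla^2Y\|_F^2=(\rho^2+o(1))k^2.$$
By rotation invariance,
$$\mathbb E[\partial_{hi}Y\,\partial_{lm}Y]=A\,\delta_{hi}\delta_{lm}+A'(\delta_{hl}\delta_{im}+\delta_{hm}\delta_{il}).$$
The two contractions $k^2A+2kA'$ and $kA+k(k+1)A'$ both equal $(\rho^2+o(1))k^2$. Hence $A,A'\to\rho^2$.

For fixed $\zeta$, each of $\mathbb E_zY^2$, $\mathbb E_z[\partial_hY\partial_iY]$ and $\mathbb E_z[\partial_{hi}Y\partial_{lm}Y]$ has the form $\zeta^TK\zeta/d_J$ with $\|K\|\le\mathrm{poly}$. Its variance is at most $\mathrm{poly}/d_J\le e^{-ck}$. By Chebyshev's inequality, all these quantities are exponentially close to their means. Thus, uniformly over $\|u\|,\|v\|\le1$,
$$\begin{gathered}\mathbb E_zY^2=1+o(1),\qquad\mathbb E_z(\partial_uY)^2=\rho\|u\|^2+o(1),\\ \mathbb E_z(\partial_u\partial_vY)^2=\rho^2\big(\|u\|^2\|v\|^2+2\langle u,v\rangle^2\big)+o(1).\end{gathered} \tag{6}$$
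Put $t=\log k$. By Lemma 10 and Markov's inequality, we may also assume that $\|Y\|_\infty\le\mathrm{poly}$ and $\mathbb P_z(|Y|\ge t/2)\le e^{-ct^2}$.

**Step 2: A noisy response.**

Let $\Xi$ be the function from Lemma 11. Choose $\nu=k^{-C}$ with $C\ge1$ so large that the first and second derivatives of $\nu\Xi$ tend to zero in $L^2$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to one on $[-t,t]$ and zero outside $[-t-1,t+1]$, with derivative bounds independent of $k$.

For independent standard normal variables $\xi,\xi'$, set
$$b=\sqrt{1-\nu^2}\;\vartheta(r-\sqrt k)\,\vartheta(\xi),\qquad y_0=bY+\sqrt{1-b^2}\,\xi'.$$
Then $\mathbb P(y_0\le v\mid z)=\Phi(v)+T_{r,v}(Y(\omega))$, where
$$T_{r,v}(s)=\mathbb E_\xi\,\Phi\Big(\frac{v-bs}{\sqrt{1-b^2}}\Big)-\Phi(v).$$
This function has three properties:

- It has mean zero for $s\sim\mathcal N(0,1)$.
- It vanishes unless $|r-\sqrt k|\le t+1$.
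- Its derivatives in $(s,v)$ of any fixed order are at most $\mathrm{poly}$, because $1-b^2\ge\nu^2$.

**Step 3: The correction.**

Let $D(\cdot,v)$ be minus the orthogonal projection of $T_{r,v}(Y(\omega))$ onto $\chi\mathcal P_\ell$ in $L^2(dr\,d\omega)$. By (3),
$$D(z,v)=-\sum_{2m+j<\ell}\psi_{m,j}(r)S_{m,j}(\omega,v),\qquad S_{m,j}(\cdot,v)=\int\psi_{m,j}(r)\,\Pi_jT_{r,v}(Y)\,dr.$$
By construction,
$$\mathbb E_z\big[(T_{r,v}(Y)+D(z,v))P(z)\big]=0\qquad(P\in\mathcal P_\ell). \tag{7}$$

We claim that $\mathbb E_\zeta\|\partial_v^qS_{m,j}(\cdot,v)\|_\infty\le e^{-ck}$ for $q\le3$. If $j\le a_1k$, this follows from the first bound of Lemma 10, applied to $\partial_v^qT_{r,v}$. If $j>a_1k$, the second bound of Lemma 10 gives a polynomial factor, and Lemma 9 makes $\psi_{m,j}$ exponentially small on the range of integration.

On an interval of length at least one, $\sup|f|\le\int(|f|+|f'|)$. Markov's inequality therefore shows that, with probability $1-o(1)$, all $\partial_v^qS_{m,j}$ with $q\le2$ are uniformly exponentially small for $|v|\le t+1$.

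Bernstein's inequality on great circles controls their angular derivatives at a polynomial cost. Lemma 8 controls the radial factors, including the negative powers of $r$ that arise from differentiating in $z$. Also, $D$ is $C^2$ at the origin, since it equals $\chi(r)$ times a polynomial in $z$. We conclude that
$$\|D\|_{C^2(\mathbb R^k\times[-t-1,t+1])}\le e^{-ck}. \tag{8}$$

Choose a smooth $\beta\ge0$ supported in $[t+1,t+2]$, with $\mathbb E\beta(\xi)=1$ and $\|\beta\|_{C^2}\le e^{O(t^2)}$. Define $y_1$ by
$$\Phi(y_1)+\beta(\xi)\vartheta(y_1)D(z,y_1)=\Phi(y_0).$$
To see that $y_1$ is well defined, apply $\Phi^{-1}$ and write the equation as $y_1+e(z,\xi,y_1)=y_0$. The function $e$ vanishes for $|y_1|\ge t+1$. On the remaining range, the first three derivatives of $\Phi^{-1}$ are at most $e^{O(t^2)}$. So (8) gives $\|e\|_{C^2}=o(1)$. The solution is therefore unique. It is a $C^2$ function of $(z,\xi,y_0)$ whose first two derivatives are at most $\mathrm{poly}$.

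If $\beta(\xi)=0$, then $y_1=y_0$. If $\beta(\xi)\ne0$, then $y_0=\xi'$, so $\Phi(y_0)$ is uniform given $(z,\xi)$. Averaging over $\xi$ gives
$$\mathbb P(y_1\le v\mid z)=\Phi(v)+T_{r,v}(Y)+D(z,v)\qquad(|v|\le t).$$

Let $\tau:\mathbb R\to[-t,t]$ be smooth, equal to the identity on $[-t+1,t-1]$ and constant on each side of $[-t,t]$, with derivative bounds independent of $k$. Put $\tilde g(z,\xi,\xi')=\tau(y_1)$. This variable is measurable with respect to the events $\{y_1\le v\}$ with $|v|\le t$. By (7) and a monotone class argument,
$$\mathbb E[P(z)\mid\tilde g]=\mathbb EP(z)\qquad(P\in\mathcal P_\ell). \tag{9}$$

**Step 4: A deterministic link.**

For $w,w'\in\mathbb R^{20}$, define
$$g(z,w,w')=\tilde g(z,\Xi(w),\Xi(w')).$$
The function $\tilde g$ is eventually constant in $\xi$ and in $\xi'$, in each direction and uniformly in the other variables. So $g$ is well defined and $C^2$, even where $\Xi$ is infinite.

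Let $P(z,w,w')$ have degree below $\ell$. Applying Lemma 11 to each monomial gives $\mathbb E[P\mid z,\Xi(w),\Xi(w')]=\mathbb E[P\mid z]$, which lies in $\mathcal P_\ell$. Then (9) gives $\mathbb E[P\mid g]=\mathbb EP$. Hence $\mathrm{GE}(g)\ge\ell$.

Next we compare $g$ with $Y$. Consider the open set on which $|r-\sqrt k|$, $|\Xi(w)|$, $|\Xi(w')|$ and $2|Y|$ are all less than $t$. On this set,
$$g=\sqrt{1-\nu^2}\,Y+\nu\,\Xi(w').$$
Its complement has probability at most $e^{-ct^2}$, which is smaller than every negative power of $k$.

The derivatives of $\tilde g$ vanish unless $|y_0|\le t+1$, and in that case $|\xi'|\le\mathrm{poly}$. So the first two derivatives of $\tilde g$ are at most $\mathrm{poly}$ everywhere. By Lemma 11 and the chain rule, $g$, $\nabla g$ and $\nabla^2g$ have $L^4$ norms at most $\mathrm{poly}$. The same holds for $Y$, since $\|\nabla^qY\|\le\mathrm{poly}\cdot r^{-q}$ for $q\le2$. Using Cauchy–Schwarz on the complement, we obtain
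$$\mathbb E(g-Y)^2+\mathbb E\|\nabla(g-Y)\|^2+\mathbb E\|\nabla^2(g-Y)\|_F^2\to0.$$
Thus $\mathbb Eg\to0$, and (6) holds for $g$ with $u,v$ on the right replaced by their projections onto $\mathbb R^k$.

Finally, divide $g$ by its $L^2$ norm. Express it in an orthonormal basis of $\mathbb R^{k+40}$ whose vectors all have projection $o(1)$ on the last forty coordinates. A uniformly random basis has this property with probability $1-o(1)$. Items 2 and 3 now follow from (6). ∎

### A.3. Proof of Theorem 2

For the lower bounds, apply Theorem 4 with a parameter slightly below $\rho$ for (avg), or slightly below $\rho/3$ for (rot), and with $\delta$ small.

For the upper bounds, center $g$ and scale it to variance one. This preserves $R^2/\mu$ and $\mathrm{GE}_2$. Put $\Lambda=\mathbb E\|\nabla g\|^2$, so that $\Lambda\ge k\mu$. Jensen's inequality for the Hermite expansion gives $\mathbb E\|\nabla^2g\|_F^2\ge\Lambda^2-\Lambda$. Under (avg), it follows that $\Lambda\le\rho k+1$.

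Under (rot), we may assume $\mathrm{GE}_2(g)\ge3$. Gaussian integration by parts gives
$$0=\mathbb E[g^2(\|z\|^2-k)]=2\Lambda+2\,\mathbb E[g\,\Delta g],$$
so $\mathbb E(\Delta g)^2\ge\Lambda^2$. Averaging $\mathbb E(\partial_u^2g)^2$ over unit vectors $u$ yields
$$R^2\ge\frac{\mathbb E(\Delta g)^2+2\,\mathbb E\|\nabla^2g\|_F^2}{k(k+2)}\ge\frac{3\Lambda^2-2\Lambda}{k(k+2)}.$$
Hence $\Lambda\le(\rho(k+2)+2)/3$.

In both cases, Theorem 3 and the continuity of $\kappa$ give $\mathrm{GE}_2(g)\le(\kappa_\bullet+o(1))k$. The argument uses only weak derivatives. ∎

## Appendix B. Proof for Section 3

**Proof of Theorem 6** Let $B_{l,q}=\mathbb E[y^qA_l(x)]$ and $M=\sum_{l,q}B_{l,q}B_{l,q}^T$. The columns of $B_{l,q}$ lie in $\mathcal U$. Its Frobenius norm equals the $L^2$ norm of the degree-$l$ Hermite component of $g^q$. By Appendix A.3, $\mathrm{GE}_2(g)\le L$, so $\operatorname{tr}M>0$.

This lower bound is uniform over the class. Indeed, the links with weak second derivatives and the given values of $k,R,\mu,B$ form a compact subset of the Gaussian Sobolev space $H^1$. The trace of $M$ is a continuous positive function on this set, and it does not depend on $p$. Since $M$ has rank at most $k$, we get $\|M\|\ge c>0$.

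Fix $l,q$, and put $E=\hat B_{l,q}-B_{l,q}$ and $E'=\hat B'_{l,q}-B_{l,q}$. Since $\mathbb E[y^{2q}\mid x]\le C$, every fixed matrix $S$ satisfies $\mathbb E\langle E,S\rangle^2\le C\|S\|_F^2/n$. Summing over entries gives
$$\mathbb E\|ES^T\|_F^2\le Cp\|S\|_F^2/n,\qquad\mathbb E\|E\|_F^2\le Cp^l/n.$$
The same bounds hold for $E'$, which is independent of $E$. Therefore
$$\mathbb E\|\hat M-M\|_F^2\le C\Big(\frac pn+\frac{p^{L+1}}{n^2}\Big).$$
For some unit vector $v$ we have $\hat u=\hat Mv/\|\hat M\|$, and $Mv\in\mathcal U$. So whenever $\|\hat M-M\|\le c/2$,
$$\operatorname{dist}(\hat u,\mathcal U)\le2\|\hat M-M\|/c.$$
For large $k$ we have $L+1\le(\kappa_\bullet+\delta)k$. Markov's inequality completes the proof. ∎

## Appendix C. Proof for Section 4

We use the standard pairwise correlation method (Feldman et al., 2017; Brennan et al., 2021).

**Proof of Theorem 7** By Theorem 2, there is an admissible link with $\ell=\mathrm{GE}(g)\ge(\kappa_\bullet-\delta/2)k$. For large $k$, this gives $n\le p^{\ell/2-1}$.

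Let $L_U$ be the likelihood ratio of one sample against the null model. Since $g$ is bounded and $\sigma>0$, its $L^2$ norm under the null model is finite and independent of $p$. For each $y$, the function $L_U-1$ depends only on $U^Tx$ and has no Hermite component of degree below $\ell$. Hence
$$K(U,V):=\mathbb E_{\rm null}[(L_U-1)(L_V-1)]\quad\text{satisfies}\quad|K(U,V)|\le C\|U^TV\|^\ell.$$
For independent uniform unit vectors, $\mathbb E|\langle u,v\rangle|^s\le(s/p)^{s/2}$ when $s\ge2$. Bounding $\|U^TV\|$ by $k$ times its largest entry gives, for independent uniform $U,V$ and integers $q\ge1$,
$$\mathbb E|nK(U,V)|^q\le(Cq^{\ell/2}/p)^q.$$

For item 2, project the $n$-sample likelihood ratio onto sums of functions of at most $D$ samples. After removing the constant term, the projection has squared norm
$$\sum_{q=1}^D\binom nq\mathbb EK(U,V)^q\le\sum_{q\ge1}(CD^{\ell/2}/p)^q=o(1).$$
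The claim follows from Cauchy–Schwarz.

For item 1, fix a query $f$. Let $\mathcal A$ be the set of $U$ for which its expectation exceeds the null expectation by more than $n^{-1/2}$, and suppose that $\mathcal A$ has probability $\pi>0$. Cauchy–Schwarz and Hölder's inequality give
$$1\le\mathbb E[nK(U,V)\mid U,V\in\mathcal A]\le\pi^{-2/q}\,Cq^{\ell/2}/p.$$
Since $q$ is arbitrary, $\pi$ is smaller than every negative power of $p$, uniformly in $f$. The same holds for deviations of the opposite sign.

Answer every query with its null expectation. By a union bound, all these answers are valid with probability $1-o(1)$. The resulting output is independent of $U$, so its squared projection on $\mathcal U$ has mean $k/p$. ∎

## Appendix D. Properties of Laguerre Functions

For $\alpha\ge2$, let
$$\mathcal V(\alpha,m)=\{r^\alpha e^{-r^2/2}L(r^2):\ L\in\mathbb C[s],\ \deg L\le m\},\qquad V_\alpha(r)=r^2+\frac{\alpha(\alpha-1)}{r^2}.$$

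**Fact** (Szegő, 1975, Chapters V–VI) *Let $\psi_m$ be the normalization in $L^2(0,\infty)$ of $r^\alpha e^{-r^2/2}L_m^{(\alpha-1/2)}(r^2)$. These functions form an orthonormal basis and satisfy $-\psi_m''+V_\alpha\psi_m=(4m+2\alpha+1)\psi_m$. The Laguerre polynomial $L_m^{(\alpha-1/2)}$ has $m$ simple zeros, all in $(0,4m+2\alpha+1)$.*

We write $\psi_{m,j}$ for $\psi_m$ when $\alpha=k-1+j$. For compactly supported $u\in H^1(0,\infty)$, Bessel's inequality gives
$$\int\big(|u'|^2+V_\alpha|u|^2\big)dr\ge\sum_m(4m+2\alpha+1)|\langle u,\psi_m\rangle|^2. \tag{10}$$
Equality holds for $u\in\mathcal V(\alpha,m)$.

**Lemma 8** *Let $k/2\le\alpha\le C_1k$ and $m\le C_1k$, and let $\psi\in\mathcal V(\alpha,m)$ have norm one. For fixed integers $b$ and $q\ge0$, the $L^1$, $L^2$ and $L^\infty$ norms of $r^b\psi^{(q)}$ are at most $\mathrm{poly}$. Moreover, $\int r^q|\psi|\,dr\le(Ck)^{(q+1)/2}$ for all integers $0\le q\le k$.*

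**Proof** Equality in (10) shows that $r\psi$, $\psi/r$ and $\psi'$ have norm at most $C\sqrt k$. They belong to $\mathcal V(\alpha+1,m)$, $\mathcal V(\alpha-1,m)$ and $\mathcal V(\alpha-1,m+1)$, respectively. Iterating gives the $L^2$ bounds. The remaining bounds follow from $\|f\|_1\le\|(1+r)f\|_2$ and $\|f\|_\infty^2\le2\|f\|_2\|f'\|_2$. ∎

**Lemma 9** *Fix $a_1>0$ and $0<\lambda<a_1+a_1^2/2$, and let $k$ be large. If $j>a_1k$ and $2m+j\le\lambda k$, then $|\psi_{m,j}(r)|\le e^{-ck}$ whenever $|r-\sqrt k|\le\log k+1$.*

**Proof** The eigenvalue $E$ of $\psi_{m,j}$ is at most $(2+2\lambda)k$, and $1+(1+a_1)^2>2+2\lambda$. So there are constants $\theta,c_0>0$ such that $V_\alpha(r)-E\ge c_0^2k$ for $|r-\sqrt k|\le2\theta\sqrt k$. On this interval, $f=\psi_{m,j}^2$ satisfies $f''\ge c_0^2kf$. For $r$ as in the statement, it follows that
$$f(r+h)+f(r-h)\ge2f(r)\cosh(c_0\sqrt k\,h)\qquad(0\le h\le\theta\sqrt k).$$
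Integrate over $h\in[\theta\sqrt k-1,\theta\sqrt k]$ and use $\int f=1$. ∎

## Appendix E. Concentration of Random Spherical Harmonics

Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$, so that $\Pi_j$ has kernel $d_jQ_j(\langle\omega,\omega'\rangle)$. For $J=\lfloor ak\rfloor$, let $e(\omega)$ list an orthonormal basis of the degree-$J$ harmonics, divided by $\sqrt{d_J}$. Define
$$Y(\omega)=\langle\zeta,e(\omega)\rangle,\qquad\zeta\sim\mathcal N(0,I_{d_J}).$$
Each $Y(\omega)$ is standard normal, and $\langle e(\omega),e(\omega')\rangle=Q_J(\langle\omega,\omega'\rangle)$.

**Lemma 10** *Fix $0<a_1<a$ and $\lambda>0$. There is an integer $N$ such that the following holds for large $k$. If $\|T\|_{C^N(\mathbb R)}\le1$ and $T$ has mean zero under $\mathcal N(0,1)$, then*
$$\mathbb E_\zeta\|\Pi_jT(Y)\|_\infty\le\begin{cases}e^{-ck}&\text{if }j\le a_1k,\\ \mathrm{poly}&\text{if }j\le\lambda k.\end{cases}$$
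*In addition, $\mathbb E_\zeta\|Y\|_\infty\le\mathrm{poly}$.*

**Proof** By Bernstein's inequality, the supremum of a harmonic of degree $O(k)$ is at most twice its maximum on a fixed net of size $(Ck)^k$. It therefore suffices to bound its $L^q(\zeta)$ norm at each point, with $q=k^2$. This already proves the claim about $Y$. We use the Gaussian moment inequality
$$\|F\|_q\le\|F\|_2+\sqrt q\,\big\|\,\|\nabla F\|\,\big\|_q\qquad(q\ge2) \tag{11}$$
of Aida and Stroock (1994), and iterate it as in Adamczak and Wolff (2015).

Fix $\omega_0$. Let $Z(\omega)=d_jQ_j(\langle\omega_0,\omega\rangle)$ and $W(\zeta)=\int T(Y)Z\,d\omega$. Then $\int Z^2d\omega=d_j$, $\mathbb EW=0$, and
$$\|\nabla^sW\|_F^2=\iint T^{(s)}(Y(\omega))\,T^{(s)}(Y(\omega'))\,Z(\omega)Z(\omega')\,Q_J(\langle\omega,\omega'\rangle)^s\,d\omega\,d\omega'. \tag{12}$$

*Case $j\le a_1k$.* The kernel $Q_J$ has operator norm $1/d_J$, so $\|\nabla W\|^2\le d_j/d_J$. For $i\le J$ we have $d_{i+1}/d_i\ge(i+k-2)/(i+1)\ge1+c$. Thus $d_j/d_J\le e^{-ck}$. The Gaussian Poincaré inequality and (11) give the first bound.

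*Case $j\le\lambda k$.* We first choose $N$ so that
$$d_j\int|Q_J(\langle\omega_0,\omega\rangle)|^Nd\omega\le1. \tag{13}$$
Laplace's formula states that $Q_J(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,v_1)^J$, where $v$ is uniform on $\mathbb S^{k-2}$. If $1-s^2\ge\theta$, it gives
$$|Q_J(s)|\le(1-\theta/2)^{J/2}+\mathbb P(v_1^2>1/2)\le e^{-c(\theta)k}.$$
The set where $1-\langle\omega_0,\omega\rangle^2<\theta$ has measure at most $k\theta^{(k-3)/2}$, and $|Q_J|\le1$ there. Since $d_j\le2^{j+k}$, we obtain (13) by taking $\theta$ small and then $N$ large.

By (12), (13) and Schur's test, $\|\nabla^NW\|_F\le1$ for every $\zeta$.

For $s<N$, the expectation of (12) is $\iint Z(\omega)Z(\omega')K(\langle\omega,\omega'\rangle)\,d\omega\,d\omega'$, where $K$ is a continuous positive definite kernel with $K(1)\le1$. Expand $K=\sum_i\gamma_iQ_i$, where $\gamma_i\ge0$ and $\sum_i\gamma_i=K(1)$. The double integral equals $\gamma_j$, so $\mathbb E\|\nabla^sW\|_F^2\le1$.

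Apply (11) successively to $F=\|\nabla^sW\|_F$ for $s=0,\dots,N-1$. This gives $\|W\|_q\le(N+1)q^{N/2}\le\mathrm{poly}$. ∎

## Appendix F. Simulating Gaussian Noise

**Lemma 11** *For every $\ell\ge2$ there is a continuous $\Xi:\mathbb R^{20}\to[-\infty,\infty]$, which is $C^2$ where it is finite, such that for $w\sim\mathcal N(0,I_{20})$:*

1. *$\Xi(w)\sim\mathcal N(0,1)$.*
2. *$\mathbb E[P(w)\mid\Xi(w)]=\mathbb EP(w)$ for all $P\in\mathcal P_\ell$.*
3. *$\mathbb E\|\nabla\Xi\|^8+\mathbb E\|\nabla^2\Xi\|_F^4\le\ell^C$, where $C$ is an absolute constant.*

**Proof** We first build a uniform angle from one coordinate, and then combine twenty such angles.

*A uniform angle.* Let $\Psi:\mathbb R\to\mathbb R^\ell$ list the Hermite functions that are orthonormal in $L^2(\mathbb R)$ and span $\phi\mathcal P_\ell$. Each fixed Schwartz seminorm of $\Psi$ is $\ell^{O(1)}$. A unit-norm function $f$ in their span satisfies
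$$1\le2\|sf\|_2\|f'\|_2,\qquad\|sf\|_2^2\le2\ell.$$
Hence $A=\int\Psi'\Psi'^Tds\succeq I/(8\ell)$.

For $\gamma\in\mathbb R^\ell$ with $\|\gamma\|\le1$, put $X_\gamma(s)=s+\langle\gamma,\Psi'(s)\rangle$ and
$$F_h(u,\gamma)=h\sum_{m\in\mathbb Z}\Psi\big(X_\gamma(h(u+m))\big),\qquad F_0(\gamma)=\int\Psi(X_\gamma(s))\,ds.$$
Then $DF_0(0)=A$ and $\|F_0\|_{C^2}\le\ell^{O(1)}$. Poisson summation gives $\|F_h-F_0\|_{C^2}\le\ell^{O(1)}h^5$.

Take $h=\ell^{-C}$ with $C$ large. For every $u$, the map
$$\gamma\mapsto\gamma-A^{-1}\big(F_h(u,\gamma)-F_0(0)\big)$$
is a contraction of the ball $\|\gamma\|\le h^4$. Its fixed point $\gamma(u)$ is smooth and $1$-periodic. Implicit differentiation gives $\|\gamma'\|,\|\gamma''\|\le h^4$. Therefore $X(u)=X_{\gamma(u)}(hu)$ is a diffeomorphism of $\mathbb R$ with $h/2\le X'\le2h$ and $|X''|\le h$. By construction, $\sum_m\Psi(X(u+m))$ does not depend on $u$.

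If $P\in\mathcal P_\ell$ is univariate with Gaussian mean zero, then $P\phi$ is the derivative of an element of $\phi\mathcal P_\ell$. Differentiating the constant sum gives
$$\sum_m(P\phi)(X(u+m))\,X'(u+m)=0.$$
This says that $\mathbb E[P(w_1)\mid X^{-1}(w_1)\bmod1]=0$.

The conditioning variable has density $\varrho(u)=\sum_m\phi(X(u+m))X'(u+m)$. This density is bounded below by an absolute constant, and $\|\varrho\|_{C^1}\le\ell^{O(1)}$. Set
$$\theta(s)=\int_0^{X^{-1}(s)}\varrho(u)\,du\pmod 1.$$
Then $\theta(w_1)$ is uniform, $\mathbb E[P(w_1)\mid\theta(w_1)]=\mathbb EP(w_1)$ for all $P\in\mathcal P_\ell$, and $|\theta'|,|\theta''|\le\ell^{O(1)}$.

*A Gaussian variable.* Let $W=\sum_{i=1}^{20}\cos2\pi\theta(w_i)$. Its distribution function $H$ does not depend on $\ell$. Define $\Xi=\Gamma(W)$ with $\Gamma=\Phi^{-1}\circ H$. Item 1 is immediate. Item 2 follows by applying the univariate identity to each factor of a monomial.

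The characteristic function of $W$ is $O(|s|^{-10})$, so $H$ is $C^2$. It is strictly increasing on $[-20,20]$. Each summand has an arcsine density, so rescaling the convolution integral gives $H(-20+d)=d^{10}H_0(d)$ for small $d\ge0$, with $H_0$ smooth and positive. The upper endpoint is symmetric.

The function $s\mapsto\Phi^{-1}(e^s)$ has bounded first and second derivatives on $(-\infty,-1]$, by the usual bounds on Mills' ratio. With $d=20-|W|$, it follows that $|\Gamma'(W)|\le C/d$ and $|\Gamma''(W)|\le C/d^2$. Since $\mathbb Ed^{-8}<\infty$, the chain rule proves item 3. ∎
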